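\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M^d}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\mathbf{div}_g}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ubv}{\mathcal U_{\rm BV}}
\newcommand{\Uw}{\mathcal U_{\rm weak}}
\newcommand{\Ue}{\mathcal U_{\rm ent}}

\title{Minimax Rates and Weak Physics-Informed Neural Networks for Recovering Entropy Solutions on Manifolds from Scattered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
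Physics-informed learning is expected to need fewer measurements than regression alone. We determine the size and the source of this gain for solutions with shocks. A solution of a geometry-compatible conservation law on a closed manifold $\M$ is observed at $n$ random space-time points with noise level $\sigma$, and its initial value is unknown. For functions of bounded variation the minimax $L_1$ risk is of order $n^{-1/(d+1)}+(\sigma^2/n)^{1/(d+3)}$. We prove that for entropy solutions of the same regularity it is of order $n^{-1/d}+(\sigma^2/n)^{1/(d+2)}$. This holds for every smooth flux and every shock configuration, uniformly in $\sigma\in[0,1]$ and without logarithmic factors, even if the flux is unknown. The two improvements have different origins. Conservation alone improves the noise term: up to logarithms, the weak solutions of bounded variation have metric entropy $\varepsilon^{-d}$, although their initial values do not determine them. The noise-free term requires the entropy condition, and for Burgers fluxes it remains $n^{-1/(d+1)}$ without it. Finally, we prove an observability inequality that is uniform over all entropy solutions. It implies that weak physics-informed neural networks (wPINNs) of unrestricted size attain the optimal noise-free rate up to logarithms.
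\end{abstract}

\section{Introduction}

Neural networks have become a common tool for partial differential equations (PDEs). Physics-informed neural networks (PINNs)~\cite{RPK} are particularly attractive when the initial state is unknown and measurements are scarce, because the equation and the data enter a single loss. The premise is that an equation can stand in for measurements. To make this premise quantitative, one must compare the best rate attainable with the equation to the best rate attainable without it.

The available theory mostly concerns linear equations or smooth solutions. It includes error estimates for data assimilation by PINNs~\cite{MM}, rates for regression under linear differential priors~\cite{DBBB}, and posterior consistency for the two-dimensional Navier--Stokes equations~\cite{NT}. For hyperbolic conservation laws, kinetic observers were analyzed in~\cite{BMPS} and the well-posedness of Bayesian inversion in~\cite{MORW}. PINNs are used to reconstruct traffic states~\cite{BLJ}, and a recent account of their data efficiency appeals to transport along characteristics before shocks form~\cite{LT}. We are not aware of a minimax theory that allows shocks.

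Weak PINNs (wPINNs)~\cite{DMM} handle shocks by testing the Kruzkov entropy inequalities; see also~\cite{CLL}. Zhou and Shi~\cite{ZS} developed them for geometry-compatible laws on a manifold $\M$. Up to logarithms and a localization bias, they obtained the rate $n^{-1/(d+2)}$, and the rate $n^{-s/(2s+d)}$ if the solution stays in $\mathcal W^s_1$. A later version with Tong~\cite{STZ} removes the bias and obtains $n^{-1/(2(d+2))}$. Zhou and Shi compare their exponents with those of Euclidean nonparametric estimation and ask for the minimax rates of the PDE problem itself~\cite[Remark 4]{ZS}. We answer this question in the regression model to which that comparison refers. There are three obstacles.

\begin{itemize}
\item Regularity: the solution is only of bounded variation, and it depends on $d+1$ variables.
\item Irreversibility: characteristics end in shocks and, for a general flux, also start from them. A measurement cannot be traced back to a value of the initial datum.
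\item Stability: the evolution is contractive in $L_1$ but in general not in $L_2$, so the usual variance calculation does not show that independent errors cancel.
\end{itemize}

Our contributions are the following.

\begin{itemize}
\item We determine the minimax rate for entropy solutions at all noise levels. It equals the rate for a static function of $d$ variables. An explicit recursive estimator attains it, for arbitrary measurement times. The rate is unchanged when the flux is unknown.

\item We separate the effect of conservation from that of the entropy condition. Conservation removes one dimension from the noise term, and the entropy condition removes one dimension from the noise-free term. The first statement rests on a metric entropy bound for the set of all weak solutions of bounded variation.

\item We prove that random space-time observations control the distance to the true solution simultaneously for all entropy solutions. Consequently, every approximate minimizer of a wPINN loss with a locally averaged data term is nearly optimal for exact data.

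\item For initial data in $\mathcal W_1^s$ and a fixed noise level, we show that $n^{-s/(2s+d)}$ is the minimax rate, with no regularity assumption at positive times. The constant in the upper bound does not depend on the time horizon.
\end{itemize}

Several tools come from earlier work. The recursive estimator combines nudging~\cite{AOT,BMPS} with recursive kernel regression~\cite{Rev}. Its analysis uses stability with respect to the flux~\cite{Luc} and a smoothed $L_1$ distance, as in the theory of stochastic balance laws~\cite{CDK}. The observability proof adapts the monotone sandwich of Propp and Wilson~\cite{PW}. Selection from a finite class follows Yatracos~\cite{Yat}, and the lower bounds use Assouad's method~\cite{Tsy}. The closest predecessors of the metric entropy bound are the compactness estimate of~\cite{DG} and the compressed space-time representation of~\cite{RW}. Both concern entropy solutions with a convex flux in one dimension.

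Section~\ref{sec:main} introduces the model and the estimators and states the main results. Sections~\ref{sec:approx}, \ref{sec:stab} and~\ref{sec:samp} give the approximation, stability and sampling estimates, which are combined in Section~\ref{sec:proof}. The proofs of these estimates are in the Appendix.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Geometry-Compatible Hyperbolic Conservation Laws}

Let $(\M,g)$ be a smooth, closed, oriented Riemannian manifold of dimension $d\ge2$, isometrically embedded in $\mathbb R^D$. We write $\mu$ for its normalized volume, $\|\cdot\|_1$ for the norm of $L_1(\mu)$, $\TV$ for the total variation, and $B(x,h)$ for geodesic balls. We consider
\begin{equation}\label{eq:law}
\partial_tu+\dv(f_x(u))=0 .
\end{equation}
The flux $f_x(c)\in T_x\M$ is smooth in $(x,c)$ and geometry-compatible, which means that $\dv f_x(c)=0$ for each constant $c$. The fields $A_c(x):=\partial_cf_x(c)$ are then divergence-free, and their flows $\Phi^c_t$ preserve $\mu$.

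\begin{proposition}[see \cite{BL,LM}]\label{prop:wp}
For $a\in L_\infty(\M)$, equation~\eqref{eq:law} has a unique entropy solution $S_ta$ with initial value $a$. It is continuous in $t$ with values in $L_1$. The semigroup $S_t$ fixes constants and satisfies
\begin{equation}\label{eq:contr}
\|(S_ta-S_ta')_+\|_1\le\|(a-a')_+\|_1 .
\end{equation}
If $|a|\le1$, then $\TV(S_ta)\le e^{C_1t}(1+\TV(a))$ and $\|S_ta-S_{t'}a\|_1\le C_1\TV(a)|t-t'|$, where $C_1$ depends only on $\M$ and the $C^2$ norm of $f$ on $\M\times[-1,1]$. For smooth $a$, the solutions of \eqref{eq:law} with right-hand side $\nu\Delta_gu$, $0<\nu\le1$, are smooth, obey the maximum principle and the same total variation bound, and converge to $S_ta$ in $L_1$ as $\nu\to0$.
\end{proposition}

In particular $S_t$ preserves order and is nonexpansive in $L_1$. We fix $T,V>0$. Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\M,f,T,V$. They never depend on the sample size or the noise level.

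We use two standard geometric facts. There are $c_0,C_0>0$ such that
\begin{equation}\label{eq:vol}
c_0\min\{h,1\}^d\le\mu(B(x,h))\le C_0h^d,\qquad x\in\M,\ h>0 .
\end{equation}
Moreover, if $|w|\le1$ and $\TV(w)\le V$, then
\begin{equation}\label{eq:bv}
\int_{\M}\int_{B(x,h)}|w(x)-w(y)|\,d\mu(y)\,d\mu(x)\le Ch^{d+1},\qquad h>0 .
\end{equation}
For small $h$ this is the translation estimate for BV functions in charts, and for the remaining $h$ it is trivial.

\subsection{Observation Model and Solution Classes}

Let $\Z=\M\times[0,T]$, let $P$ be the uniform probability measure on $\Z$, and put $\|v\|_\Z=\int|v|\,dP$. We observe
\begin{equation}\label{eq:model}
Z_i=(X_i,t_i),\qquad Y_i=u(Z_i)+\sigma\zeta_i,\qquad i=1,\dots,n,
\end{equation}
where the variables $Z_i\sim P$ and $\zeta_i\sim N(0,1)$ are all independent, $n\ge2$, and $\sigma\in[0,1]$ is known. The law of the data does not depend on the Borel representative of $u$. The minimax risk of a class $\mathcal U$ is
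\[
\mathfrak M_{n,\sigma}(\mathcal U)=\inf_{\hat u}\sup_{u\in\mathcal U}\E\|\hat u-u\|_\Z ,
\]
where the infimum runs over all estimators. The following classes share one regularity assumption and differ only in the physics imposed.

\begin{definition}
The class $\Ubv=\Ubv(V)$ consists of the functions $u:\Z\to[-1,1]$ with
\[
\TV(u(t))\le V,\qquad \|u(t)-u(t')\|_1\le V|t-t'|,\qquad t,t'\in[0,T].
\]
The class $\Uw\subset\Ubv$ consists of those that solve \eqref{eq:law} in the sense of distributions. The class $\Ue\subset\Uw$ consists of those with $u(t)=S_tu(0)$.
\end{definition}

By Proposition~\ref{prop:wp}, $\Ue$ contains all entropy solutions with $|u(0)|\le1$ and $\TV(u(0))\le V_0$ once $V$ is large enough in terms of $V_0$.

\subsection{Construction of the Estimators}

\paragraph{A recursive estimator.} Put $r_0=1$ and, for $i\ge1$,
\begin{equation}\label{eq:param}
r_i=\max\bigl\{i^{-1/d},(\sigma^2/i)^{1/(d+2)}\bigr\},\qquad h_i=c_0^{-1/d}r_i,\qquad \gamma_i=\frac1{ir_i^d}\in(0,1].
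\end{equation}
Order the observations so that $0=t_0\le t_1\le\dots\le t_n$. Starting from $w_0=0$, define
\begin{equation}\label{eq:filter}
w_i^-=S_{t_i-t_{i-1}}w_{i-1},\qquad
w_i=\operatorname{clip}\bigl(w_i^-+\gamma_i\mathbf 1_{B(X_i,h_i)}(Y_i-w_i^-)\bigr),
\end{equation}
where $\operatorname{clip}$ is the projection onto $[-1,1]$. If $i(t)$ is the number of observations made up to time $t$, we set $\hat u(t)=S_{t-t_{i(t)}}w_{i(t)}$.

\paragraph{A wPINN with data.} The Kruzkov residual of a trial function $v$ is
\[
\mathcal R^{int}(v,\xi,c)=-\int_0^T\!\!\int_{\M}\Bigl(|v-c|\,\partial_t\xi+\sgn(v-c)\,g_x\bigl(f_x(v)-f_x(c),\nabla_g\xi\bigr)\Bigr)dV_g\,dt .
\]
For small $\lambda>0$, let $\Xi_\lambda$ be the family of nonnegative localized test networks of \cite[Theorem 4]{ZS}, with the three localization scales $(\lambda,\lambda/8,\lambda)$. Put
\[
\mathfrak L_\lambda(v)=\sup_{\xi\in\Xi_\lambda,\ |c|\le1}\bigl(\mathcal R^{int}(v,\xi,c)\bigr)_+,
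\qquad
\mathcal E(v)=\sup_{0\le t\le T}\|v(t)-S_tv(0)\|_1 .
\]
We need only the following two properties of this loss.

\begin{proposition}[Lemma 2 and Theorem 4 in \cite{ZS}]\label{prop:zs}
If $|v|\le1$ and $u\in\Ue$, then $\mathfrak L_\lambda(v)\le C_\lambda\|v-u\|_\Z$. If $v\in\Ubv(V')$, then $\mathcal E(v)\le C(\mathfrak L_\lambda(v)+\lambda)$, where $C$ depends on $V'$ but not on $\lambda$.
\end{proposition}

For $t\ge4\lambda$, the second assertion is the cited stability estimate applied to the solution $S_tv(0)$. For $t<4\lambda$, both $v(t)$ and $S_tv(0)$ are within $C\lambda$ of $v(0)$.

We compare each measurement with the trial function on a small ball:
\begin{equation}\label{eq:misfit}
\mathcal D_n(v)=\frac1n\sum_{i=1}^n\frac1{\mu(B_i)}\int_{B_i}|v(x,t_i)-Y_i|\,d\mu(x),
\end{equation}
where $B_i=B(X_i,h(t_i))$ and $h(t)=\bigl(2T\log n/(c_0nt)\bigr)^{1/d}$. The wPINN objective is
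\[
\mathcal J_n(v)=\mathcal D_n(v)+n\,\mathfrak L_\lambda(v),\qquad \lambda\le n^{-2}.
\]
It contains no initial condition.

The trial class $\mathcal F$ consists of all ReLU networks on $\mathbb R^{D+1}$, of any size, whose restriction to $\Z$ lies in $\Ubv(V')$. We fix $V'=V'(\M,V)$ so large that each $u\in\Ubv(V)$ is a limit of such networks in $C([0,T];L_1)$. To see that this is possible, smooth $u$ by the heat semigroup in $x$ and by convolution in $t$, which enlarges $V$ by at most a fixed factor. Extend the result to $\mathbb R^{D+1}$, approximate it in $W^{1,\infty}$ by a continuous piecewise linear function, and clip. Such functions are ReLU networks~\cite{ABMM}.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every smooth geometry-compatible flux, the following hold uniformly in $n\ge2$ and $\sigma\in[0,1]$.
\begin{enumerate}[(i)]
\item Without the equation,
\[
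\mathfrak M_{n,\sigma}(\Ubv)\asymp n^{-\frac1{d+1}}+\Bigl(\frac{\sigma^2}n\Bigr)^{\frac1{d+3}} .
\]
\item For weak solutions,
\[
\mathfrak M_{n,\sigma}(\Uw)\lesssim\Bigl(\frac{\log^2n}n\Bigr)^{\frac1{d+1}}+\Bigl(\frac{\sigma^2\log^2n}n\Bigr)^{\frac1{d+2}} .
\]
If $f_x(c)=\frac12c^2b(x)$ with a divergence-free field $b\not\equiv0$, then also
\[
\mathfrak M_{n,\sigma}(\Uw)\gtrsim n^{-\frac1{d+1}}+\Bigl(\frac{\sigma^2}n\Bigr)^{\frac1{d+2}} .
\]
\item For entropy solutions,
\[
\mathfrak M_{n,\sigma}(\Ue)\asymp n^{-\frac1d}+\Bigl(\frac{\sigma^2}n\Bigr)^{\frac1{d+2}}\asymp r_n ,
\]
and the estimator \eqref{eq:filter} attains this rate.
\end{enumerate}
\end{theorem}

Part (i) is the classical rate in $d+1$ variables and serves as the baseline. The Burgers fluxes in (ii) include the one used in the experiments of~\cite{ZS}. Some nonlinearity is necessary there, because $\Uw=\Ue$ for a linear flux. For Burgers' equation on the sphere, the three rates are, up to the logarithms in (ii),
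\[
n^{-1/3},\ n^{-1/3},\ n^{-1/2}\quad\text{for }\sigma=0,
\qquad
n^{-1/5},\ n^{-1/4},\ n^{-1/4}\quad\text{for }\sigma=1 .
\]

\begin{theorem}\label{thm:pinn}
Let $u\in\Ue$, and let $v_n\in\mathcal F$ be any estimator with $\mathcal J_n(v_n)\le\inf_{\mathcal F}\mathcal J_n+1/n$. Then
\[
\E\|v_n-u\|_\Z\lesssim\log n\,\Bigl[\Bigl(\frac{\log n}n\Bigr)^{1/d}+\sigma\Bigr].
\]
In particular, $v_n$ is minimax optimal up to logarithms whenever $\sigma\le n^{-1/d}$.
\end{theorem}

\begin{remark}
The averaging in \eqref{eq:misfit} is necessary. A network of unrestricted size can interpolate the data by narrow spikes, at negligible cost in residual and variation. For larger noise levels one should use \eqref{eq:filter}. Both of its steps are nonexpansive in $L_1$, so the evolution steps may be computed by any solver, including a wPINN, whose errors sum to $O(r_n)$.
\end{remark}

The times at which the measurements are taken do not affect the order of the terminal error.

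\begin{corollary}\label{cor:times}
Let the times $t_i\in[0,T]$ in \eqref{eq:model} be arbitrary and deterministic, with independent $X_i\sim\mu$. Then, uniformly in these times,
\[
\inf_{\hat u}\sup_{u\in\Ue}\E\|\hat u(T)-u(T)\|_1\asymp r_n .
\]
If all $t_i=0$, which is the forward problem with a sampled initial value, then \eqref{eq:filter} satisfies $\E\sup_{t\ge0}\|\hat u(t)-S_tu(0)\|_1\le Cr_n$ with $C$ depending only on $\M$ and $V$.
\end{corollary}

It suffices to know that $u$ is an entropy solution for some smooth flux.

\begin{corollary}\label{cor:flux}
Let $\mathfrak F$ be the set of smooth geometry-compatible fluxes whose $C^{d+2}$ norm on $\M\times[-2,2]$ is at most $R$. Then $\mathfrak M_{n,\sigma}\bigl(\bigcup_{f\in\mathfrak F}\Ue\bigr)\asymp r_n$, with constants depending only on $\M,R,T,V$.
\end{corollary}

Smoothness of the initial value remains useful after shocks have formed. For $s\in\mathbb N_+$, let $\mathcal U^s$ be the set of entropy solutions with $|u(0)|\le1$ and $\|u(0)\|_{\mathcal W^s_1(\M)}\le V$.

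\begin{corollary}\label{cor:sob}
For every $s\in\mathbb N_+$ we have $\mathfrak M_{n,1}(\mathcal U^s)\asymp n^{-s/(2s+d)}$, with constants that may depend on $s$. The constant in the upper bound is independent of $T$ and $f$.
\end{corollary}

\begin{remark}
Here $n$ counts measurements, which are the only information about $u$. Collocation points are a computational resource, and we take the integrals in $\mathcal J_n$ to be exact. In \cite{ZS,STZ}, by contrast, $n$ counts both initial samples and collocation points. We do not analyze the optimization of $\mathcal J_n$, and we do not know whether the logarithms in Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:pinn} can be removed.
\end{remark}

\section{Approximation Error Analysis}\label{sec:approx}

A net of initial values gives a net of entropy solutions by \eqref{eq:contr}. This argument fails for weak solutions, which can create new waves at any time. Nevertheless, their complexity is that of functions of $d$ variables.

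\begin{theorem}\label{thm:net}
For $0<\varepsilon\le1$ there is a finite set $\mathcal G_\varepsilon$ of Borel functions $\Z\to[-1,1]$ such that
\[
\log|\mathcal G_\varepsilon|\le C\varepsilon^{-d}\log^2(2/\varepsilon),
\qquad
\sup_{u\in\Uw}\ \min_{v\in\mathcal G_\varepsilon}\ \sup_{0\le t\le T}\|u(t)-v(t)\|_1\le\varepsilon .
\]
\end{theorem}

The proof divides the range of $u$ into windows of width $\delta$ and follows each window along the flow of its central value. Fix $\varphi\in C^1(\mathbb R)$ with support in $[-2,2]$ and $\varphi(r)=r$ for $|r|\le1$. For $0<\delta\le1$ and $c\in\mathcal C_\delta:=\delta\mathbb Z\cap[-1,1]$, put $\varphi_{\delta,c}(a)=\varphi((a-c)/\delta)$.

\begin{lemma}\label{lem:window}
For $u\in\Uw$, the distributions $m_{\delta,c}=(\partial_t+A_c\cdot\nabla_g)\varphi_{\delta,c}(u)$ are finite measures on $\M\times(0,T)$. Their total masses satisfy
\[
\sum_{c\in\mathcal C_\delta}\|m_{\delta,c}\|\le C,
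\]
where $C$ does not depend on $\delta$.
\end{lemma}

Consequently, on $h^{-d}$ moving cells, each binary digit of $u$ needs only $O(h^{-d})$ updates during the whole evolution. Both results are proved in Appendix~\ref{app:approx}.

\section{\texorpdfstring{$L_1$}{L1}-Stability Analysis}\label{sec:stab}

To average noise we need a distance with bounded second derivative. For $\kappa>0$ define
\[
\eta_\kappa(a)=\frac1{2\kappa}\int_{-\kappa}^{\kappa}|a-c|\,dc
=\begin{cases}(a^2+\kappa^2)/(2\kappa),&|a|\le\kappa,\\ |a|,&|a|>\kappa,\end{cases}
\]
and let $\eta_0(a)=|a|$. This function is even and convex in $a$ and nondecreasing in $\kappa$. It satisfies $|a|\le\eta_\kappa(a)\le|a|+\kappa/2$, and $\eta_\kappa'$ is $\kappa^{-1}$-Lipschitz.

\begin{lemma}\label{lem:smooth}
Let $\tilde f$ be a second smooth geometry-compatible flux, with fields $\tilde A_c$ and semigroup $\tilde S_t$, and put $\rho=\sup_{x,\,|c|\le2}|\tilde A_c(x)-A_c(x)|$. Suppose that $|a|\le1$, $|w|\le1$ and $\TV(a)\le V$. Then, for $0\le\kappa\le1$ and $0\le t\le T$,
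\[
\int\eta_\kappa(\tilde S_tw-S_ta)\,d\mu\le\int\eta_\kappa(w-a)\,d\mu+C(\kappa+\rho)t .
\]
The constant depends on $f$ only through its $C^2$ norm on $\M\times[-2,2]$.
\end{lemma}

No regularity of $w$ is required, so the lemma applies to the rough iterates in \eqref{eq:filter}. The second stability result is the observability inequality.

\begin{theorem}\label{thm:obs}
Let $u$ be any entropy solution with $|u|\le1$. There is a random variable $G_n\ge0$, depending only on $u$ and $Z_1,\dots,Z_n$, with $\E G_n\le C\log n/n$ and the following property. Simultaneously for all entropy solutions $w$ with $|w|\le1$,
\begin{equation}\label{eq:obs}
\|w-u\|_\Z\le\sum_{i=1}^n\frac{t_i}T\int_{B_i}|w(x,t_i)-u(x,t_i)|\,d\mu(x)+G_n .
\end{equation}
Consequently, simultaneously for all $v\in C([0,T];L_1)$ with $|v|\le1$,
\begin{equation}\label{eq:apost}
\|v-u\|_\Z\le C\log n\,\bigl(\mathcal D_n(v)+\mathcal D_n(u)\bigr)+(n+1)\mathcal E(v)+G_n .
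\end{equation}
The constants depend only on $\M$.
\end{theorem}

The class of solutions in \eqref{eq:obs} need not be compact. The uniformity comes from the comparison principle, and no covering argument is involved. The proofs are in Appendix~\ref{app:stab}.

\section{Sampling Error Analysis}\label{sec:samp}

\begin{theorem}\label{thm:filter}
Let $u\in\Ue$. Let the times $t_i\in[0,T]$ be deterministic and the $X_i\sim\mu$ independent. Construct $\hat u$ by \eqref{eq:filter}, using the semigroup $\tilde S_t$ of Lemma~\ref{lem:smooth} in place of $S_t$. Then
\[
\E\|\hat u(t)-u(t)\|_1\le C\bigl(r_{i(t)}+\rho\bigr),\qquad 0\le t\le T,
\]
where $C$ does not depend on the times. In the model \eqref{eq:model}, $\E\|\hat u-u\|_\Z\le C(r_n+\rho)$.
\end{theorem}

The next lemma is a version of the minimum distance method~\cite{Yat} that keeps track of the noise level.

\begin{lemma}\label{lem:select}
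Let $\mathcal G$ be a finite set of Borel functions $\Z\to[-1,1]$, and put $H=\log(2|\mathcal G|)$. In the model \eqref{eq:model} there is an estimator $\hat v\in\mathcal G$ such that, whenever $|u|\le1$,
\[
\E\|\hat v-u\|_\Z\le5\min_{v\in\mathcal G}\|v-u\|_\Z+8\sigma\sqrt{H/n}+4H/n .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
The following lower bounds hold.
\begin{enumerate}[(a)]
\item For $s\in\mathbb N_+$, with a constant that also depends on $s$,
\[
\mathfrak M_{n,\sigma}(\Ue\cap\mathcal U^s)\gtrsim n^{-s/d}+(\sigma^2/n)^{s/(2s+d)} .
\]
The same bound holds for the terminal error in the model of Corollary~\ref{cor:times}.
\item $\mathfrak M_{n,\sigma}(\Ubv)\gtrsim n^{-1/(d+1)}+(\sigma^2/n)^{1/(d+3)}$.
\item If $f_x(c)=\frac12c^2b(x)$ with $b\not\equiv0$, then $\mathfrak M_{n,\sigma}(\Uw)\gtrsim n^{-1/(d+1)}$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:samp} and the lower bounds in Appendix~\ref{app:lower}.

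\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iii) follows from Theorem~\ref{thm:filter} with $\tilde f=f$ and Theorem~\ref{thm:lower}(a) with $s=1$.

For (ii), apply Lemma~\ref{lem:select} to the set $\mathcal G_\varepsilon$ of Theorem~\ref{thm:net}, with
\[
\varepsilon=\max\Bigl\{(\log^2n/n)^{1/(d+1)},\ (\sigma^2\log^2n/n)^{1/(d+2)}\Bigr\}.
\]
Then $H\lesssim\varepsilon^{-d}\log^2n$, so $H/n\lesssim\varepsilon$ and $\sigma\sqrt{H/n}\lesssim\varepsilon$. The lower bound follows from Theorem~\ref{thm:lower}(a) and (c), since $\Ue\subset\Uw$.

The lower bound in (i) is Theorem~\ref{thm:lower}(b). For the upper bound, give $\Z$ the metric $\max\{d_g(x,y),|t-t'|\}$. Then \eqref{eq:vol} holds for $(\Z,P)$ with $d+1$ in place of $d$. So does \eqref{eq:bv} for $u\in\Ubv$, by the triangle inequality through the point $(y,t)$. Without the evolution step, the proof of Theorem~\ref{thm:filter} uses only these two facts. It therefore applies to the static function $u$ on $\Z$, with the observations in their original order.
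\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pinn}]
Choose networks in $\mathcal F$ that converge to $u$ in $C([0,T];L_1)$. Their data terms converge to $\mathcal D_n(u)$, and their entropy losses converge to zero by Proposition~\ref{prop:zs}. Hence $\mathcal J_n(v_n)\le\mathcal D_n(u)+1/n$. By \eqref{eq:apost} and the second part of Proposition~\ref{prop:zs},
\[
\|v_n-u\|_\Z\lesssim\log n\,\bigl(\mathcal J_n(v_n)+\mathcal D_n(u)\bigr)+n\lambda+G_n
\lesssim\log n\,\bigl(\mathcal D_n(u)+1/n\bigr)+G_n .
\]
By \eqref{eq:vol} and \eqref{eq:bv}, the expected average of $|u(\cdot,t)-u(X_i,t)|$ over $B(X_i,h)$ is at most $Ch$ for $h\le1$. For $h>1$ this is trivial. Since $d\ge2$,
\[
\E\mathcal D_n(u)\le\sigma+\frac CT\int_0^Th(t)\,dt\lesssim\sigma+(\log n/n)^{1/d}.
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:times}]
The two-sided bound follows from Theorem~\ref{thm:filter} at $t=T$ and Theorem~\ref{thm:lower}(a). If all $t_i=0$, the recursion contains no evolution, so $f$ and $T$ do not enter the bound on $\E\|w_n-u(0)\|_1$. By \eqref{eq:contr} the error does not increase afterwards.
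\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flux}]
The lower bound follows from Theorem~\ref{thm:main}(iii) with $f=0$. For the upper bound, note that the fields $A_c(x)$ form a bounded set in $C^{d+1}$ on a compact space of dimension $d+1$. By the Kolmogorov--Tikhomirov estimate~\cite{KT}, $\mathfrak F$ contains an $r_n$-net for the distance $\rho$ of Lemma~\ref{lem:smooth} with at most $\exp(C/r_n)$ elements.

Run \eqref{eq:filter} on the first half of the sample with each flux in this net. By Theorem~\ref{thm:filter}, the flux closest to the true one gives an estimator with risk $O(r_n)$. Now select among these estimators by Lemma~\ref{lem:select}, using the second half of the sample. Since $1/n\le r_n^d$ and $\sigma^2/n\le r_n^{d+2}$, the selection costs
\[
H/n+\sigma\sqrt{H/n}\lesssim r_n^{d-1}+r_n^{(d+1)/2}\lesssim r_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sob}]
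The lower bound is Theorem~\ref{thm:lower}(a). By~\cite{BS}, applied in charts, the ball of radius $V$ in $\mathcal W_1^s(\M)$ has an $\varepsilon$-net in $L_1$ with at most $\exp(C\varepsilon^{-d/s})$ elements, where $C=C(\M,s,V)$. Clip these elements and evolve them by $S_t$. By \eqref{eq:contr} we obtain an $\varepsilon$-net of $\mathcal U^s$ in $\|\cdot\|_\Z$, for every $T$ and $f$. Apply Lemma~\ref{lem:select} with $\varepsilon=n^{-s/(2s+d)}$.
\end{proof}

\section*{Appendix}
\appendix

\section{Analysis of Approximation Error}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
The function $u$ belongs to $BV(\M\times(0,T))$, and its spatial derivative has mass $\|D_xu\|\le VT$. We apply the BV chain rule \cite[Theorem 3.96]{AFP} in charts. Let $\widetilde Du$ be the diffuse part of the derivative and $\tilde u$ the approximate limit of $u$. On the jump set, let $u^\pm$ be the traces and $(\nu_x,\nu_t)$ the unit normal. Because $f$ is geometry-compatible, the diffuse part and the jump part of \eqref{eq:law} read
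\[
\widetilde D_tu+A_{\tilde u}\cdot\widetilde D_xu=0,
\qquad
\nu_t+\bar A\cdot\nu_x=0,\qquad \bar A:=\frac1{u^+-u^-}\int_{u^-}^{u^+}A_a\,da .
\]
Let $\Lambda$ be a Lipschitz constant of $a\mapsto A_a(x)$ on $[-1,1]$, uniform in $x$.

The diffuse part of $m_{\delta,c}$ is $\varphi_{\delta,c}'(\tilde u)(A_c-A_{\tilde u})\cdot\widetilde D_xu$. Its coefficient vanishes unless $|\tilde u-c|<2\delta$, which at each point holds for at most four $c\in\mathcal C_\delta$. For these it is bounded by $2\Lambda\|\varphi'\|_\infty$.

The jump part of $m_{\delta,c}$ has the density
\[
\bigl(\varphi_{\delta,c}(u^+)-\varphi_{\delta,c}(u^-)\bigr)(A_c-\bar A)\cdot\nu_x
\]
with respect to surface measure. It vanishes unless $c$ is at distance less than $2\delta$ from $u^+$ or $u^-$, which holds for at most eight $c$. Put $\beta=|u^+-u^-|$. For these $c$ the density is bounded by
\[
C\min\{1,\beta/\delta\}\cdot\Lambda(2\delta+\beta)\,|\nu_x|\le3C\Lambda\,\beta|\nu_x| .
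\]
Since $\beta|\nu_x|$ is the density of the jump part of $|D_xu|$, we conclude that $\sum_c|m_{\delta,c}|\le C|D_xu|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $J\ge1$, $h=2^{-J}$, $\delta_j=2^{-j}$, and $\tau_k=kh$ for $0\le k\le T/h$. Partition $\M$ into the Voronoi cells of a maximal $h$-separated set. Each cell $Q$ has diameter at most $2h$ and measure $\mu(Q)\gtrsim h^d$.

\textbf{Part 1: Encoding.} Let $u\in\Uw$. For $0\le j<J$, $c\in\mathcal C_{\delta_j}$ and a cell $Q$, define
\[
\theta_k=\theta_k(j,c,Q)=\frac1{\mu(Q)}\int_Q\varphi_{\delta_j,c}\bigl(u(\Phi^c_{\tau_k}y,\tau_k)\bigr)\,d\mu(y),\qquad\theta_{-1}=0 .
\]
The diffeomorphism $(y,t)\mapsto(\Phi_t^cy,t)$ preserves volume and turns $\partial_t+A_c\cdot\nabla_g$ into $\partial_t$. The integrand is therefore a continuous $L_1$-valued function of time with variation at most $C\|m_{\delta_j,c}\|$. Moreover $\sum_c|\varphi_{\delta_j,c}|\le C$ pointwise, which controls the terms with $k=0$ below. Lemma~\ref{lem:window} gives, for each $j$,
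\begin{equation}\label{eq:var}
\sum_{c}\sum_Q\sum_{k\ge0}|\theta_k-\theta_{k-1}|\le Ch^{-d}.
\end{equation}

We quantize each sequence $(\theta_k)$. Put $q_{-1}=0$. If $|\theta_k-q_{k-1}|\le1/8$, keep $q_k=q_{k-1}$. Otherwise make an update, and let $q_k$ be a multiple of $1/8$ nearest to $\theta_k$. Then $|q_k-\theta_k|\le1/8$ always, and $|q_k-\theta_k|\le1/16$ at $k=-1$ and at each update. So $\theta_k$ must move by more than $1/16$ before the next update. By \eqref{eq:var}, there are at most $CJh^{-d}$ updates in total.

An update is described by $(j,c,Q,k,q_k)$, for which there are at most $Ch^{-d-2}$ possibilities. The updates determine the whole table $q$. As $u$ ranges over $\Uw$, the number of tables is thus at most $\exp(CJ^2h^{-d})$.

\textbf{Part 2: Decoding.} Given a table, a point $x$ and an index $k$, we define numbers $a_j\in\mathcal C_{\delta_j}$, starting from $a_0=0$. If $a_j$ is known, let $Q$ be the cell containing $\Phi^{a_j}_{-\tau_k}x$. Project $a_j+\delta_jq_k(j,a_j,Q)$ onto
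\[
I_j=[a_j-\delta_j,a_j+\delta_j]\cap[-1,1],
\]
and round the result to the nearest point $a_{j+1}\in\mathcal C_{\delta_{j+1}}$, with a fixed rule for ties. The endpoints of $I_j$ lie in $\mathcal C_{\delta_{j+1}}$, so $a_{j+1}\in I_j$. Put $v(x,t)=a_J$ for $\tau_k\le t<\tau_k+h$. This function depends on $u$ only through the table.

\textbf{Part 3: Error.} Let $L$ be a Lipschitz constant of all $\Phi^c_t$ with $|c|\le1$ and $0\le t\le T$. Write $u(x)=u(x,\tau_k)$ and
\[
\omega(x)=h^{-d}\int_{B(x,3Lh)}|u(x)-u(y)|\,d\mu(y).
\]
At stage $j$ of the decoding, the set $\Phi^{a_j}_{\tau_k}Q$ has measure $\mu(Q)$ and lies in $B(x,3Lh)$. Hence, for a constant $C_2$,
\[
\bigl|\varphi_{\delta_j,a_j}(u(x))-\theta_k(j,a_j,Q)\bigr|\le C_2\,\omega(x)/\delta_j .
\]
Suppose that $|u(x)-a_j|\le\delta_j$ and $C_2\omega(x)\le\delta_j/8$. Then $u(x)\in I_j$ and $u(x)=a_j+\delta_j\varphi_{\delta_j,a_j}(u(x))$, so $a_j+\delta_jq_k$ is within $\delta_j/4$ of $u(x)$. The projection does not increase this error, and the rounding adds at most $\delta_j/4$. Thus $|u(x)-a_{j+1}|\le\delta_{j+1}$.

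Let $j^*$ be the first $j<J$ with $C_2\omega(x)>\delta_j/8$, and let $j^*=J$ if there is none. By induction, $|u(x)-a_{j^*}|\le\delta_{j^*}$. Also $|a_J-a_{j^*}|\le2\delta_{j^*}$. Therefore
\[
|u(x)-a_J|\le3\delta_{j^*}\le24C_2\,\omega(x)+3h .
\]
By \eqref{eq:bv}, $\|\omega\|_1\le Ch$. Since $u$ is Lipschitz in time, $\sup_t\|u(t)-v(t)\|_1\le Ch$. Choosing $h$ comparable to a small multiple of $\varepsilon$ completes the proof.
\end{proof}

\section{Analysis of \texorpdfstring{$L_1$}{L1}-Stability}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
By density and \eqref{eq:contr}, we may assume that $a$ and $w$ are smooth and that $\TV(a)\le V+1$. Let $u^\nu$ and $w^\nu$ be the viscous solutions with data $a,w$ and fluxes $f,\tilde f$, respectively. Fix $|c|\le\kappa$. Since both fluxes are geometry-compatible, $p=u^\nu+c$ satisfies
\[
\partial_tp+\dv(\tilde f_x(p))-\nu\Delta_gp=\bigl(\tilde A_{u^\nu+c}-A_{u^\nu}\bigr)\cdot\nabla_gu^\nu .
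\]
By Proposition~\ref{prop:wp}, the right-hand side has $L_1$ norm at most $C(\kappa+\rho)$, uniformly for $t\le T$ and $\nu\le1$. The function $w^\nu$ solves the same equation with zero right-hand side. Subtract the two equations, multiply by $\sgn(w^\nu-p)$, and integrate, using Kato's inequality. This gives
\[
\|w^\nu(t)-u^\nu(t)-c\|_1\le\|w-a-c\|_1+C(\kappa+\rho)t .
\]
Let $\nu\to0$ and average over $c\in[-\kappa,\kappa]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Fix $t\in(0,T]$ and let $I_t=\{i:t/2<t_i\le t\}$. We define two auxiliary functions $\overline u$ and $\underline u$ on $[t/2,t]$. They start from the constants $1$ and $-1$ and evolve by the entropy semigroup. At each time $t_i$ with $i\in I_t$, both are replaced by $u(\cdot,t_i)$ on $B_i$ and left unchanged elsewhere. By comparison, $\underline u\le u\le\overline u$. Put $G(t)=\|\overline u(t)-\underline u(t)\|_1$.

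Let $w$ be an entropy solution with $|w|\le1$. The quantity
\[
\|(w-\overline u)_+\|_1+\|(\underline u-w)_+\|_1
\]
is zero at time $t/2$, and by \eqref{eq:contr} it does not increase between replacements. At time $t_i$ it increases by at most $\int_{B_i}|w(t_i)-u(t_i)|\,d\mu$. Since
$|w-u|\le(w-\overline u)_++(\underline u-w)_++(\overline u-\underline u)$, we obtain
\[
\|w(t)-u(t)\|_1\le\sum_{i\in I_t}\int_{B_i}|w(t_i)-u(t_i)|\,d\mu+G(t).
\]
The set of $t$ with $i\in I_t$ has length at most $t_i$. Averaging over $t$ gives \eqref{eq:obs} with $G_n=T^{-1}\int_0^TG(t)\,dt$, which does not depend on $w$.

To estimate $G(t)$, suppose that $h(t)\le1$ and condition on all the times. The distance $\|\overline u-\underline u\|_1$ starts at $2$ and does not increase between replacements. At time $t_i$ the difference is set to zero on $B_i$, whose centre is independent of the difference just before $t_i$. Since $h(t_i)\ge h(t)$, each point lies in $B_i$ with probability at least $c_0h(t)^d$. So each replacement multiplies the expected distance by at most $1-c_0h(t)^d$. The number $|I_t|$ is binomial with parameters $n$ and $t/(2T)$, and therefore
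\[
\E G(t)\le2\Bigl(1-\frac{t}{2T}\,c_0h(t)^d\Bigr)^n=2\Bigl(1-\frac{\log n}n\Bigr)^n\le\frac2n .
\]
The times with $h(t)>1$ form an interval of length at most $2T\log n/(c_0n)$, on which $G\le2$. Hence $\E G_n\le C\log n/n$.

Finally, apply \eqref{eq:obs} to $w(t)=S_tv(0)$. We have $\|v-w\|_\Z\le\mathcal E(v)$ and
\[
\int_{B_i}|w(t_i)-u(t_i)|\,d\mu\le\mathcal E(v)+\int_{B_i}\bigl(|v(t_i)-Y_i|+|u(t_i)-Y_i|\bigr)\,d\mu .
\]
By \eqref{eq:vol}, $(t_i/T)\mu(B_i)\le2C_0\log n/(c_0n)$. This proves \eqref{eq:apost}.
\end{proof}

\section{Analysis of Sampling Error}\label{app:samp}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
The sequence $r_i\le1$ is nonincreasing, and $ir_i\ge1$ is nondecreasing for $i\ge1$. Since $d\ge2$, we have $r_l\le(i/l)^{1/2}r_i$ for $1\le l\le i$. Together with \eqref{eq:param}, this gives
\begin{equation}\label{eq:seq}
\sum_{l=1}^ir_l\le2ir_i,\qquad \gamma_i\,c_0h_i^d=\frac1i,\qquad\gamma_i\sigma^2\le r_i^2 .
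\end{equation}
Since $r_i\le i^{-1/(d+2)}$, there is $i_0=i_0(\M)$ such that $h_i\le1$ for $i\ge i_0$. Write $u_i=u(t_i)$ and
\[
e_i=\E\int\eta_{r_i}(w_i-u_i)\,d\mu,\qquad e_i^-=\E\int\eta_{r_i}(w_i^--u_i)\,d\mu .
\]
Both quantities are at most $2$.

\textbf{Part 1: Evolution.} Lemma~\ref{lem:smooth} and the inequality $\eta_{r_i}\le\eta_{r_{i-1}}$ give
\begin{equation}\label{eq:evol}
e_i^-\le e_{i-1}+C(r_i+\rho)(t_i-t_{i-1}).
\end{equation}

\textbf{Part 2: Update.} Let $i\ge i_0$ and condition on the first $i-1$ observations. Fix $x$ and put $a=w_i^-(x)-u_i(x)$. If $X_i\notin B(x,h_i)$, the error at $x$ remains $a$. Otherwise, before clipping, it becomes
\[
(1-\gamma_i)a+\gamma_i\bigl(u_i(X_i)-u_i(x)\bigr)+\gamma_i\sigma\zeta_i ,
\]
and clipping does not increase its absolute value. We apply $\eta_{r_i}$ and average over $\zeta_i$. The noise is centred and $\eta_{r_i}'$ is $r_i^{-1}$-Lipschitz, so the noise contributes at most $\gamma_i^2\sigma^2/(2r_i)\le\gamma_ir_i/2$. By convexity and $\eta_{r_i}\le|\cdot|+r_i/2$, the average is at most
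\[
(1-\gamma_i)\eta_{r_i}(a)+\gamma_i|u_i(X_i)-u_i(x)|+\gamma_ir_i .
\]
Now average over $X_i$, and put $p(x)=\mu(B(x,h_i))$. The conditional expectation of $\eta_{r_i}(w_i(x)-u_i(x))$ is at most
\[
\bigl(1-\gamma_ip(x)\bigr)\eta_{r_i}(a)+\gamma_i\int_{B(x,h_i)}|u_i(y)-u_i(x)|\,d\mu(y)+\gamma_ip(x)r_i .
\]
By \eqref{eq:vol} and \eqref{eq:seq}, $1/i\le\gamma_ip(x)\le C/i$. Integrating in $x$ and using \eqref{eq:bv}, we find
\begin{equation}\label{eq:upd}
e_i\le\Bigl(1-\frac1i\Bigr)e_i^-+\frac{Cr_i}i .
\end{equation}

\textbf{Part 3: Summation.} For $l\ge i_0$, \eqref{eq:evol} and \eqref{eq:upd} yield
\[
le_l\le(l-1)e_{l-1}+Cr_l+Cl(r_l+\rho)(t_l-t_{l-1}).
\]
Sum over $i_0\le l\le i$. By \eqref{eq:seq} and the monotonicity of $lr_l$,
\[
ie_i\le2i_0+Cir_i+CTi(r_i+\rho).
\]
Thus $e_i\le C(r_i+\rho)$, and for $i<i_0$ this bound is trivial. Since $\E\|w_i-u_i\|_1\le e_i$, Lemma~\ref{lem:smooth} with $\kappa=0$ gives the first assertion.

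In the model \eqref{eq:model}, condition on the times, which are independent of the locations and the noise. Each of the $n+1$ intervals into which they divide $[0,T]$ has expected length $T/(n+1)$. Therefore
\[
\E\|\hat u-u\|_\Z\le\frac C{n+1}\sum_{i=0}^n(r_i+\rho)\le C(r_n+\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\hat v$ minimize over $\mathcal G$ the discrepancy
\[
\Delta(v)=\max_{v',v''\in\mathcal G}\Bigl|\frac1n\sum_{i=1}^n\sgn\bigl(v'(Z_i)-v''(Z_i)\bigr)\bigl(Y_i-v(Z_i)\bigr)\Bigr| .
\]
Let $v^*\in\mathcal G$ be closest to $u$, and let $P_n$ be the empirical measure of the $Z_i$. The choice $(v',v'')=(\hat v,v^*)$ shows that $P_n|\hat v-v^*|\le\Delta(\hat v)+\Delta(v^*)\le2\Delta(v^*)$. The Gaussian maximal inequality gives
\[
\E\Delta(v^*)\le\|v^*-u\|_\Z+2\sigma\sqrt{H/n}.
\]
For $v\in\mathcal G$ put $\psi_v=|v-v^*|/2\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E\exp\bigl(n(P\psi_v/2-P_n\psi_v)\bigr)\le1$. By Jensen's inequality, $\E\max_v(P\psi_v/2-P_n\psi_v)\le H/n$. Hence
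\[
\E\|\hat v-v^*\|_\Z\le2\,\E P_n|\hat v-v^*|+4H/n\le4\,\E\Delta(v^*)+4H/n ,
\]
and the triangle inequality completes the proof.
\end{proof}

\section{Minimax Lower Bounds}\label{app:lower}

We use Assouad's lemma in the following form, with the convention $\min\{1,\alpha^2/0\}=1$.

\begin{lemma}\label{lem:assouad}
Let the design points $Z_i$ be independent, let $\pi$ be a probability measure on $\Z$, and let $Q_1,\dots,Q_m\subset\Z$ be disjoint. Let $u_\omega$, $\omega\in\{0,1\}^m$, be Borel functions. Suppose that, whenever $\omega$ and $\omega'$ differ only in the $k$-th entry, the difference $u_\omega-u_{\omega'}$ vanishes outside $Q_k$, is bounded by $\alpha$, and has $L_1(\pi)$ norm at least $\beta$. If
\begin{equation}\label{eq:hidden}
\mathbb P(Z_i\in Q_k)\min\{1,\alpha^2/\sigma^2\}\le\frac1{2n}\qquad\text{for all }i,k,
\end{equation}
then every estimator satisfies $\max_\omega\E_\omega\|\hat u-u_\omega\|_{L_1(\pi)}\ge m\beta/16$.
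\end{lemma}

\begin{proof}
The Hellinger affinity of $N(a,\sigma^2)$ and $N(a',\sigma^2)$ is $\exp(-(a-a')^2/(8\sigma^2))$. By \eqref{eq:hidden}, the laws of one observation under neighbouring $\omega,\omega'$ have affinity at least $1-1/(2n)$. This also holds for $\sigma=0$. The laws of the whole sample then have affinity at least $1/2$, so $\int\min\{d\mathbb P_\omega,d\mathbb P_{\omega'}\}\ge1/8$ by Le Cam's inequality. Consequently
\[
\E_\omega\int_{Q_k}|\hat u-u_\omega|\,d\pi+\E_{\omega'}\int_{Q_k}|\hat u-u_{\omega'}|\,d\pi\ge\frac\beta8 .
\]
Average over $\omega$ and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Below, $\theta$ and $c_*$ are sufficiently small positive constants.

(a) Put $h=c_*\max\{n^{-1/d},(\sigma^2/n)^{1/(2s+d)}\}$ and choose $m\asymp h^{-d}$ disjoint balls $B(x_k,h)$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and support in $(-1,1)$, and set
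\[
a_\omega(y)=\theta h^s\sum_{k=1}^m\omega_k\,\psi\bigl(d_g(y,x_k)^2/h^2\bigr).
\]
Then $\|a_\omega\|_{C^s}\le C\theta$. The map $\Psi_t(y)=\Phi_t^{a_\omega(y)}(y)$ is thus within $C\theta$ of $\Phi^0_t$ in $C^1$, uniformly in $h$, $\omega$ and $t\le T$. For small $\theta$ it is a diffeomorphism with uniformly Lipschitz inverse and Jacobian in $[1/2,2]$. The formula $u_\omega(\Psi_t(y),t)=a_\omega(y)$ defines a smooth solution of \eqref{eq:law}, and hence an entropy solution. Its first derivatives are bounded by $C\theta$, so $u_\omega\in\Ue\cap\mathcal U^s$.

The diffeomorphisms $\Psi_t$ and $\Phi_t^0$ agree outside the balls and near their boundaries. They therefore map each ball onto the same set. It follows that $\omega_k$ affects $u_\omega$ only on
\[
Q_k=\{(\Phi^0_ty,t):y\in B(x_k,h),\ 0\le t\le T\}.
\]
These sets are disjoint, and each of their time slices has measure at most $C_0h^d$. Changing $\omega_k$ changes $u_\omega$ by at most $\alpha=h^s$ pointwise, and by $\beta\gtrsim h^{s+d}$ in $L_1(\mu)$ at every time. Our choice of $h$ ensures \eqref{eq:hidden}, for random and for deterministic times. Lemma~\ref{lem:assouad}, with $\pi=P$ or with $\pi$ equal to $\mu$ at time $T$, gives the lower bound $m\beta/16\gtrsim h^s$.

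(b) Put $h=c_*\max\{n^{-1/(d+1)},(\sigma^2/n)^{1/(d+3)}\}$. Take bumps of height $\theta h$ and Lipschitz constant $C\theta$ in $m\asymp h^{-d-1}$ disjoint balls of radius $h$ in $\Z$. All their partial sums lie in $\Ubv$. Lemma~\ref{lem:assouad} applies with $\alpha=h$ and $\beta\gtrsim h^{d+2}$.

(c) Near a point where $b\ne0$, choose coordinates $(z,y)\in[-3\ell,3\ell]\times[-\ell,\ell]^{d-1}$ in which $b=\partial_z$. Since $b$ is divergence-free, the volume density does not depend on $z$. A bounded function supported in the interior of this box is therefore a weak solution if it solves $\partial_tu+\partial_z(u^2/2)=0$ for each $y$. Such solutions are given by $u=\partial_zU$, where $U$ is Lipschitz and
\begin{equation}\label{eq:hj}
\partial_tU+\tfrac12(\partial_zU)^2=0\quad\text{almost everywhere}.
\end{equation}
Property \eqref{eq:hj} is preserved under maxima and minima.

\emph{Two blocks with the same boundary values.} Let $N_0=\{0,1\}$ and $N_1=\{0,\frac12,1\}$. For $e\in\{0,1\}$, define on $[0,1]\times[0,3]$
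\[
K_e(z,t)=\max\bigl\{-1,\ \min\{0,\ \operatorname{dist}(z,N_e)-t/2\}\bigr\}.
\]
Both functions satisfy \eqref{eq:hj}. Both equal $0$ at $t=0$, equal $-1$ at $t=3$, and equal $\max\{-1,-t/2\}$ at $z=0$ and $z=1$. Their $z$-derivatives differ on a set of positive measure.

\emph{Gluing.} Put $h=c_*n^{-1/(d+1)}$, and assume $\theta\le\min\{1,2\ell/T\}$. Given bits $e_{kl}$ for $k\in\mathbb Z$ and $l\ge0$, define
\[
\widetilde U(z,t)=\theta h\Bigl[K_{e_{kl}}\Bigl(\frac zh-k,\ \frac{\theta t}h-3l\Bigr)-l\Bigr]
\quad\text{on }\ [kh,(k+1)h]\times\Bigl[\frac{3lh}\theta,\frac{3(l+1)h}\theta\Bigr].
\]
This function is Lipschitz, satisfies \eqref{eq:hj}, and obeys $-\theta^2t/2\le\widetilde U\le0$. We localize it by setting
\[
U=\min\bigl\{0,\ \max\{\widetilde U,\ \theta(|z|-\ell)-\theta^2t/2\}\bigr\}.
\]
Then $U$ satisfies \eqref{eq:hj}, equals $\widetilde U$ for $|z|\le\ell$, and vanishes for $|z|\ge2\ell$ and $t\le T$. At each time, $\partial_zU$ takes values in $\{0,\pm\theta\}$ and has $O(1/h)$ jumps. By \eqref{eq:hj}, it is Lipschitz in time with values in $L_1(dz)$, with constant $C\theta^2/h$.

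Choose $\lceil h^{2-d}\rceil$ disjoint cubes of side $h$ in the interior of $[-\ell,\ell]^{d-1}$. Over each cube let $u=\partial_zU$, with a separate array of bits, and let $u=0$ elsewhere. Each cube contributes at most $C\theta h^{d-2}$ to $\TV(u(t))$, counting the jumps across its lateral boundary. It contributes at most the same amount to the Lipschitz constant in time. Hence $u\in\Uw$ for small $\theta$, which we now fix.

\emph{Conclusion.} We let a bit vary only if its block lies in $\{|z|\le\ell,\ t\le T\}$. There are $m\asymp h^{2-d}h^{-2}=h^{-d}$ such bits. Each affects $u$ only on its own block, which has measure comparable to $h^{d+1}$, and changes $u$ by $\beta\gtrsim h^{d+1}$ in $L_1(P)$. For small $c_*$, condition \eqref{eq:hidden} holds for all $\sigma$. Lemma~\ref{lem:assouad} gives the lower bound $m\beta/16\gtrsim h$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
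\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.
\bibitem{AOT} A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. \emph{J. Nonlinear Sci.}, 24, 2014.
\bibitem{BLJ} M. Barreau, J. Liu, and K. H. Johansson. Learning-based state reconstruction for a scalar hyperbolic PDE under noisy Lagrangian sensing. arXiv:2011.09871.
\bibitem{BL} M. Ben-Artzi and P. G. LeFloch. Well-posedness theory for geometry-compatible hyperbolic conservation laws on manifolds. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 24, 2007.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.
\bibitem{BMPS} A.-C. Boulanger, P. Moireau, B. Perthame, and J. Sainte-Marie. Data assimilation for hyperbolic conservation laws: a Luenberger observer approach based on a kinetic description. \emph{Commun. Math. Sci.}, 13, 2015.
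\bibitem{CLL} J. Cao, B. Li, and H. Li. A neural network method for scalar conservation laws with convergence rates for shock waves. arXiv:2604.27458.
\bibitem{CDK} G.-Q. Chen, Q. Ding, and K. H. Karlsen. On nonlinear stochastic balance laws. \emph{Arch. Ration. Mech. Anal.}, 204, 2012.
\bibitem{DG} C. De Lellis and F. Golse. A quantitative compactness estimate for scalar conservation laws. \emph{Comm. Pure Appl. Math.}, 58, 2005.
\bibitem{DMM} T. De Ryck, S. Mishra, and R. Molinaro. wPINNs: weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.}, 62, 2024.
\bibitem{DBBB} N. Doum\`eche, F. Bach, G. Biau, and C. Boyer. Physics-informed machine learning as a kernel method. In \emph{COLT}, 2024.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
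\bibitem{LT} A. Lazareva and A. Tarakanov. When does physics beat data? Data-efficient traffic state estimation with amortized PINNs. arXiv:2611.11881.
\bibitem{LM} D. Lengeler and T. M\"uller. Scalar conservation laws on constant and time-dependent Riemannian manifolds. \emph{J. Differential Equations}, 254, 2013.
\bibitem{Luc} B. J. Lucier. A moving mesh numerical method for hyperbolic conservation laws. \emph{Math. Comp.}, 46, 1986.
\bibitem{MM} S. Mishra and R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating a class of inverse problems for PDEs. \emph{IMA J. Numer. Anal.}, 42, 2022.
\bibitem{MORW} S. Mishra, D. Ochsner, A. M. Ruf, and F. Weber. Well-posedness of Bayesian inverse problems for hyperbolic conservation laws. arXiv:2107.09701.
\bibitem{NT} R. Nickl and E. S. Titi. On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier--Stokes equations. \emph{Ann. Statist.}, 52, 2024.
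\bibitem{PW} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9, 1996.
\bibitem{RPK} M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378, 2019.
\bibitem{Rev} P. R\'ev\'esz. How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. \emph{Math. Operationsforsch. Statist. Ser. Statist.}, 8, 1977.
\bibitem{RW} D. Rim and G. Welper. A low rank neural representation of entropy solutions. arXiv:2406.05694.
\bibitem{STZ} L. Shi, X. T. Tong, and H. Zhou. Minimizing integrated local entropy violations with neural networks: $L_1$ stability and convergence for scalar conservation laws on manifolds. arXiv:2505.19036, later version of \cite{ZS}.
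\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985; and A regression type problem. \emph{Ann. Statist.}, 17, 1989.
\bibitem{ZS} H. Zhou and L. Shi. Weak physics-informed neural networks for geometry compatible hyperbolic conservation laws on manifolds. arXiv:2505.19036.
\end{thebibliography}

\end{document}
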